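# Information Relaxation with a Bounded Duality Gap: Optimal Bandit Regret as a Sum of Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon Bayesian bandits whose $K$ arms are correlated through a parameter in an arbitrary finite set. The model includes structured bandits, semi-bandits and finite classes of episodic Markov decision processes. Under a regularity condition that holds for almost every choice of mean rewards, we determine the optimal regret up to an additive constant. It equals
$$\bar c_1\log T+\bar c_2\log\log T+\bar c_3\log\log\log T+\dots+\bar c_{K-1}\log^{(K-1)}T+O(1).$$
The first coefficient is the prior mean of the Graves–Lai constant. The others come from nested linear programs, and all of them can be positive.

The lower bound follows from a sequence of information relaxation penalties that starts at the Thompson sampling penalty. Each penalty recovers one more term, and the last has a duality gap that is bounded in $T$. A posterior sampling policy attains the bound. We also show that not knowing the horizon costs an additional $(\bar c_1+o(1))\log\log T$.

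## 1. Introduction

The optimal policy of a finite-horizon Bayesian bandit solves a dynamic program over beliefs and is rarely available in a usable form. Min, Maglaras and Moallemi (2019) approach it from both sides, using the information relaxation duality of Brown, Smith and Sun (2010). A penalty for using future information gives an upper bound on the optimal value, together with a sampling policy. The simplest penalty gives Thompson sampling (TS). The ideal penalty is exact, but it requires the optimal value function. For the intermediate penalties whose gaps they bound, the gap between bound and policy is $O(\sqrt{KT\log T})$, the same order as for TS. They suggest correlated arms and unknown horizons as extensions.

We ask whether an explicit penalty and an explicit policy can have a gap that does not grow with $T$ at all. We consider priors of finite support and allow any correlation between arms. A bounded gap requires identifying every unbounded term of the optimal regret.

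The leading term is classical (Agrawal, Teneketzis and Anantharam, 1989; Graves and Lai, 1997), and several algorithms attain it up to $o(\log T)$ (Combes, Magureanu and Proutiere, 2017; Dong and Ma, 2023). Wagenmaker and Foster (2023) bound the additional cost of learning the Graves–Lai allocation. The closest work to ours is that of Jun and Zhang (2020). For finite classes, they attain the leading term within a constant factor. They also find a $\log\log T$ term, caused by hypotheses whose allocations conflict, and show that it is unavoidable in general. To our knowledge, the expansion with bounded remainder has not appeared before.

Our results are as follows.

1. We construct penalties of order $m=0,1,\dots,K-1$. Order $m$ has duality gap $O(\log^{(m+1)}T)$, and the last order has duality gap $O(1)$.
2. We give a sampling policy within $O(1)$ of the last bound. This determines the regret of the Bayesian optimal policy up to $O(1)$, on average and under each parameter.
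3. We determine the cost of not knowing the horizon. With independent arms, the best horizon-free regret is $\bar c_1(\log T+\log\log T+\log\log\log T+\cdots)$, to every order.

The iterated logarithms have a simple source. Before committing $T$ pulls to an arm, the decision maker (DM) must exclude the parameters under which another arm is better. This takes an experiment of length of order $\log T$. Before committing to that experiment, she must exclude the parameters under which another *experiment* is cheaper. The stake is now $\log T$, so this takes a second experiment of length of order $\log\log T$. The second experiment must be justified in turn. Each level brings in a new arm, so the process stops.

Bounded or vanishing remainders are known in sequential testing and design with finitely many states (Lorden, 1977; Keener, 1984; Lalley and Lorden, 1986). From Lalley and Lorden we take the idea of steering several log-likelihood ratios so that they reach their thresholds together.

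## 2. Finite-horizon Bayesian Bandit with Correlated Arms

### 2.1. Problem

There is a set $\mathcal A$ of $K\ge2$ arms, a finite parameter set $\Theta$, and a prior $y$ with $y(\theta)>0$ for all $\theta$. Given $\theta$, the $n$th pull of arm $a$ returns an observation $Y_{a,n}\sim P_{\theta,a}$, independently of all others. The reward is an integrable function of the arm and the observation, with mean $\mu_a(\theta)$. Two parameters *agree* on a set of arms if they give each of those arms the same observation law.

We assume throughout that:

- each $\theta$ has a unique best arm $a^*(\theta)$;
- distinct parameters disagree on some arm;
- the laws of each arm are mutually absolutely continuous, and each $Z_\lambda=\log(dP_{\theta,a}/dP_{\lambda,a})(Y)$ has a finite moment generating function near zero under $P_{\theta,a}$.

When $\theta$ is clear from context, $\Delta\in\mathbb R^{\mathcal A}$ is the vector of gaps $\mu_{a^*}(\theta)-\mu_a(\theta)$, and $I_\lambda\in\mathbb R^{\mathcal A}$ is the vector of divergences $\mathrm{KL}(P_{\theta,a},P_{\lambda,a})$. We put $L_0=T$ and $L_{k+1}=\log L_k$. Positive constants $c,C$ may depend on the instance and the prior but not on $T$, and may change from line to line.

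**Performance.** Let $V(\pi,T)$ be the expected total reward of a non-anticipating policy, and let $V^*(T)$ be its maximum. Let $N$ be the vector of pull counts at time $T$, and let $W^{\mathrm{TS}}(T)=T\,\mathbb E\max_a\mu_a(\theta)$. Then
$$\mathrm{Regret}_\theta(\pi,T)=\Delta\cdot\mathbb E_\theta N,\qquad \mathrm{BayesRegret}(\pi,T)=W^{\mathrm{TS}}(T)-V(\pi,T).$$

### 2.2. Exploration Plans

We define the following objects for all $\theta$ at once, by induction on $k$. Start from $c_0(\theta)=-\max_a\mu_a(\theta)$, $A_0=\{a^*\}$ and $S_0=\emptyset$. For $k\ge1$, let
$$B_k(\theta)=\{\lambda:\ \lambda\text{ agrees with }\theta\text{ on }A_{k-1}(\theta),\ \ c_{k-1}(\lambda)<c_{k-1}(\theta)\}.$$
These parameters look like $\theta$ on the arms used so far, but they admit a cheaper solution at the previous level. Define
$$
c_k(\theta)=\min\left\{\Delta\cdot x:\
\begin{array}{ll}
x_{a^*}=0, & x_a\ge0\ \ (a\notin A_{k-1}),\\
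I_\lambda\cdot x\ge1\ \ (\lambda\in B_k), & I_\lambda\cdot x\ge0\ \ (\lambda\in S_{k-1})
\end{array}\right\}.\tag{1}
$$
Choose $x^k$ in the relative interior of the solution set. Let $A_k=A_{k-1}\cup\operatorname{supp}x^k$, and let $S_k\subseteq S_{k-1}\cup B_k$ index the information constraints that are tight at $x^k$. Neither set depends on the choice of $x^k$. Arms in $A_k\setminus A_{k-1}$ have *level* $k$.

For $k=1$, (1) is the Graves–Lai program. At later levels, coordinates in $A_{k-1}$ may be negative, because a new experiment can replace some pulls of an earlier, much longer one.

A solvable linear program has a dual solution that is positive on exactly those inequalities that are tight at every primal solution (Goldman and Tucker, 1956). Hence
$$\Delta=\sum_{\lambda\in S_k}w^k_\lambda I_\lambda+\rho^k,\tag{2}$$
where $w^k_\lambda>0$, and $\rho^k$ is zero on $A_k$ and positive elsewhere. For $k=0$, take $\rho^0=\Delta$.

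Program (1) is indeed solvable. A large constant on all suboptimal arms is feasible, and (2) at level $k-1$ gives $\Delta\cdot x\ge\rho^{k-1}\cdot x\ge0$ for every feasible $x$.

If $B_k\neq\emptyset$, then every solution uses a new arm and $c_k>0$. If $B_k=\emptyset$, then $c_k=0$ and $B_{k+1}=\emptyset$. So the number of nonempty sets $B_k$, the *depth* $d(\theta)$, is at most $K-1$. Write $\bar c_k=\sum_\theta y(\theta)c_k(\theta)$.

Each member of $B_k$ disagrees with $\theta$ somewhere on $A_k$, so the sets $B_k$ are disjoint. By construction,
$$I_\lambda\cdot x^i=\mathbf 1\{i=j\}\qquad(\lambda\in S_k\cap B_j,\ 1\le i\le k).\tag{3}$$
Fix an integer $\Lambda\ge1$ so large that, for all $\theta$ and $1\le k\le d(\theta)$, the vector
$$\tilde x^k=x^k+\Lambda\tilde x^{k-1},\qquad\tilde x^0=0,$$
is positive on $A_k\setminus A_0$.

### 2.3. Regular Instances

**Definition 1 (Regularity).** An instance is *regular* if the following hold for every $\theta$ and $1\le k\le d(\theta)$.

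- **(R1)** For each $\lambda$ that agrees with $\theta$ on $A_0$, all solutions of (1) have the same value of $I_\lambda\cdot x$.
- **(R2)** For an observation from any arm in $A_k$, the vector $Z=(Z_\lambda)_{\lambda\in S_k}$ lies almost surely in the column space of $J_k=(I_{\lambda,a})_{\lambda\in S_k,\,a\in A_k\setminus A_0}$.

Both conditions hold when (1) has a unique, nondegenerate solution. They also allow the degeneracies that combinatorial structure creates. They exclude accidental ties, which are known to produce square-root terms even in sequential testing (Dragalin, Tartakovsky and Veeravalli, 2000).

**Component models.** Suppose there are finitely many components, each with finitely many labels, and let $\Theta$ be any set of label vectors. Label $l$ of component $i$ specifies two independent laws:

- a reward law with mean $u_{il}$, from a one-parameter natural exponential family attached to $i$ whose parameter space is open;
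- a transition law on a finite set, whose support does not depend on $l$.

A pull visits a sequence of distinct components, each determined by the arm and the preceding transitions. It reveals their rewards and transitions and pays the sum of the rewards. We assume that every component can be visited, and that distinct arms have distinct vectors of visit probabilities under each parameter.

Ordinary bandits and semi-bandits have this form. So do episodic Markov decision processes: components are stage–state–action triples, and arms are deterministic Markov policies on the reachable states.

**Proposition 1 (Regularity is generic).** *Every component model is regular for Lebesgue-almost every choice of the means $(u_{il})$.*

Parameters that a plan cannot distinguish have consistent plans.

**Lemma 1 (Consistency).** *In a regular instance, let $k\le d(\theta)$, and let $\lambda$ agree with $\theta$ on $A_k(\theta)$.*

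*(a) For $j<k$, the two parameters have the same $c_j$, $A_j$, $S_j$, $B_{j+1}$ and level-$j$ solution set.*

*(b) If $\lambda\notin B_{k+1}(\theta)$, the same holds for $j=k$.*

*(c) If $\lambda\in B_{k+1}(\theta)$, then $k\le d(\lambda)$ and the two parameters disagree somewhere on $A_k(\lambda)$.*

Let $[\theta]_k$ be the set of parameters in case (b), which we call a *level-$k$ class*. By the lemma, distinct classes of one level are disjoint, and $[\theta]_k\subseteq[\theta]_{k-1}$. We choose $x^k$ to be the same throughout each class.

**Effective pulls.** To an observation from an arm $a$ of level $k\ge1$, attach the vector
$$\xi=e_a+J_k^+(Z-J_ke_a),$$
where $e_a$ is a unit vector and $J_k^+$ is the pseudoinverse. It is supported on $A_k\setminus A_0$, and
$$\mathbb E_\theta\,\xi=e_a,\qquad I_\lambda\cdot\xi=Z_\lambda\quad(\lambda\in S_j,\ j\ge k).\tag{4}$$
The second identity is (R2) when $\lambda\in S_k$. Otherwise $\lambda$ belongs to some $B_i$ with $i>k$, and both sides vanish. For the best arm, set $\xi=0$.

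## 3. Information Relaxation Penalties and Sampling

### 3.1. Penalties and the Inner Problem

A penalty $z$ is *dual feasible* if it has mean zero under every non-anticipating policy. A clairvoyant DM sees $\theta$ and all observations in advance, and maximizes total reward minus $z$. She can imitate any policy, so her expected optimum is at least $V^*(T)$.

Let $n$ be an allocation of $T$ pulls. From the first $n_a$ observations of each arm $a$, form the log-likelihood ratio $\ell_\lambda(n)$ of $\theta$ against $\lambda$, and the posterior $y(\cdot\mid n)$. Let $H_{\lambda\nu}(n)$ count the pulls of arms on which $\lambda$ and $\nu$ disagree.

Fix an order $m\ge0$ and a small $\varepsilon>0$. Define the *fine*
$$f_\lambda(n)=\varepsilon\sum_{j=0}^{m-1}\ \sum_{\nu:\ \lambda\in B_{j+1}(\nu)}\big(\varepsilon L_j-H_{\lambda\nu}(n)\big)^+.$$
It is large when $n$ neglects the arms that make $\lambda$'s plan cheaper than $\nu$'s. With $d=\min\{m,d(\theta)\}$, let
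$$G(n)=\sum_{\lambda\in S_d}w^d_\lambda\ell_\lambda(n)+\rho^d\cdot n+\sum_{\lambda\in\Theta}y(\lambda\mid n)f_\lambda(n)-f_\theta(n).\tag{5}$$
Writing $r_t$ for the reward at time $t$, the penalty of order $m$ is
$$z^{(m)}=\sum_{t=1}^Tr_t-T\mu_{a^*}(\theta)+G(N).$$
Its inner problem is a choice of allocation, and its performance bound is
$$W^{(m)}(T)=W^{\mathrm{TS}}(T)-\mathbb E\min_nG(n).$$
For $m=0$ we have $G(n)=\Delta\cdot n$, and $z^{(0)}$ is the TS penalty.

**Remark 1 (Dual feasibility).** Under a non-anticipating policy, Wald's identity gives $\mathbb E_\theta\ell_\lambda(N)=I_\lambda\cdot\mathbb E_\theta N$. The last two terms of (5) cancel in expectation under the prior. By (2), $\mathbb E\,G(N)=\mathrm{BayesRegret}(\pi,T)$, so $z^{(m)}$ is dual feasible.

The IRS.V-Zero penalty of Min et al. replaces a reward by its posterior mean. We apply that device to the fine. The clairvoyant DM pays for neglecting a cheaper plan unless she has collected evidence against the parameter that owns it.

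### 3.2. The Sampling Policy

**Streams.** Each class of each level has a *stream*, which is a rule for choosing arms from that stream's own observations. The stream of $[\theta]_0$ always pulls $a^*(\theta)$.

For $k\ge1$, the stream of $[\theta]_k$ keeps the sum $\hat N$ of the vectors $\xi$ from its pulls. Its *progress* is
$$p=\min_{a\in A_k\setminus A_0}\hat N_a/\tilde x^k_a.$$
The first arm attaining this minimum is the *lagging arm*. With probability $1/3$ each, the stream pulls $a^*$, the lagging arm, or an arm drawn with probabilities proportional to $\tilde x^k$. By Lemma 1, this rule is the same for all members of the class.

**Thresholds.** The policy takes positive nondecreasing thresholds $h_1(t),\dots,h_{K-1}(t)$. We call them *$\delta$-admissible* if, for $1\le k\le K-2$, we have $h_{k+1}\le\delta h_k$ and $h_k-\Lambda h_{k+1}$ is nondecreasing.

The *target* of a level-$k$ stream is $s_k=h_k-\Lambda h_{k+1}$ if $B_{k+1}\ne\emptyset$, and $s_k=h_k$ otherwise. Thus
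$$\sum_{k=1}^{d(\theta)}s_k\tilde x^k=\sum_{k=1}^{d(\theta)}h_kx^k.\tag{6}$$

**Algorithm 1 (Policy $\pi^h$).** At time $t$, with current belief $y_{t-1}$:

1. Sample $\tilde\theta$ from $y_{t-1}$, conditioned on $y_{t-1}(\tilde\theta)\ge1/|\Theta|$.
2. Call a level $k\in\{1,\dots,d(\tilde\theta)\}$ *open* if the stream of $[\tilde\theta]_k$ has progress below $s_k(t)$, or if $y_{t-1}(\nu)>e^{-h_k(t)}$ for some $\nu\in B_k(\tilde\theta)$.
3. Let $k$ be the largest open level, or $0$ if none is open. Pull the arm chosen by the stream of $[\tilde\theta]_k$. Update that stream and the belief.

The policies of Min et al. solve an inner problem on simulated rewards. This policy instead follows the linear programming plan of the sampled parameter.

## 4. Analysis

All results in §4 and §5 concern regular instances.

**Theorem 1 (Performance bounds).** *For every $m\ge0$ and every sufficiently small fixed $\varepsilon>0$,*
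$$V^*(T)\le W^{(m)}(T)\le W^{\mathrm{TS}}(T)-\sum_{k=1}^m\bar c_kL_k+O(1).$$

The proof, in §C.1, works outcome by outcome. Falling short of an evidence threshold by $u$ saves the clairvoyant DM an amount linear in $u$, but brings a posterior fine of order $e^u$.

**Theorem 2 (Regret of the sampling policy).** *There are $\delta>0$ and $C$ such that, for all $\delta$-admissible thresholds, all $\theta$ and all $T$,*
$$\mathrm{Regret}_\theta(\pi^h,T)\le\sum_{k=1}^{K-1}c_k(\theta)h_k(T)+C\big(1+\mathcal E(T)\big).$$
*Here, with $h_0(t)=t$ and $h_k(0)=0$,*
$$\mathcal E(T)=\sum_{k=0}^{K-2}\sum_{t=1}^T\big(h_k(t)-h_k(t-1)\big)e^{-h_{k+1}(t)}.$$

The term $\mathcal E$ pays for following a wrong plan. The proof is in §C.2. Together, the two theorems give the main result.

**Theorem 3 (Optimal regret and bounded gap).** *As $T\to\infty$,*
$$W^{\mathrm{TS}}(T)-V^*(T)=\sum_{k=1}^{K-1}\bar c_kL_k+O(1).$$
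*Moreover:*

*(a) $W^{(m)}(T)-V^*(T)=O(L_{m+1})$ for each $m$.*

*(b) With $h_k\equiv L_k$, the suboptimality gap $W^{(K-1)}(T)-V(\pi^h,T)$ is $O(1)$.*

*(c) Any family of policies $\pi_T$ with $V^*(T)-V(\pi_T,T)=O(1)$, in particular the Bayesian optimal policy, satisfies*
$$\mathrm{Regret}_\theta(\pi_T,T)=\sum_{k=1}^{K-1}c_k(\theta)L_k+O(1)\qquad\text{for every }\theta.$$

*Proof.* The constant thresholds $h_k\equiv L_k$ are admissible for large $T$ and give $\mathcal E(T)=K-1$. Theorems 1 and 2 therefore match up to $O(1)$. This proves the expansion, (a) and (b).

For (c), let $R_\theta=\mathrm{Regret}_\theta-\sum_{k\ge1}c_k(\theta)L_k$, so that $\sum_\lambda y(\lambda)R_\lambda\le C$. Neither regularity nor the coefficients $c_k(\theta)$ depend on the prior. Apply Theorem 1 to the two priors obtained by multiplying $y(\theta)$ by $1\pm\frac12$ and normalizing. This gives
$$\sum_\lambda y(\lambda)R_\lambda\pm\tfrac12y(\theta)R_\theta\ge-C.$$
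Hence $R_\theta$ is bounded on both sides. ∎

Part (c) also has a frequentist meaning. No policy can gain an unbounded amount on the expansion at one parameter without losing an unbounded amount at another. Appendix A shows that all $K-1$ terms can be present.

## 5. Extensions

**Unknown time horizon.** A policy is *horizon-free* if its actions do not depend on $T$. TS is an example.

**Theorem 4 (The value of knowing the horizon).** *Suppose $\bar c_1>0$, and fix an integer $r\ge2$.*

*(a) Some horizon-free policy has Bayesian regret at most $\sum_{k=1}^r(\bar c_1+\dots+\bar c_k)L_k+O(L_{r+1})$.*

*(b) Every horizon-free policy $\pi$ satisfies*
$$\limsup_{T\to\infty}\big[V^*(T)-V(\pi,T)-\bar c_1(L_2+\dots+L_r)\big]=\infty.$$

*Consequently,*
$$\min_{\pi\ \text{horizon-free}}\ \limsup_{T\to\infty}\frac{V^*(T)-V(\pi,T)}{\log\log T}=\bar c_1.$$

If $\Theta$ is a product over arms, the first program separates by arm and its value depends only on the laws of the arms in $A_1$. Every depth is then at most one, and (a) and (b) match to every order. The resulting series $\bar c_1(L_1+L_2+L_3+\cdots)$ has the same form as the cost of unbounded search (Bentley and Yao, 1976). At greater depth, Theorem 4 only brackets the coefficients beyond $L_2$.

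## 6. Conclusion

**Contribution to the bandit literature.** For regular finite models, the Graves–Lai bound is the first term of a finite expansion with bounded remainder. Each later term is the cost of checking that the previous experiment was the cheapest one.

**Contribution to the information relaxation literature.** Explicit penalties lead from the TS benchmark to within a constant of the optimal value in at most $K-1$ steps, whatever the horizon. They use only linear programming multipliers and the posterior.

**Limitations.** We do not treat irregular instances or continuous priors. The constants depend on the instance, and the later terms exceed them only at very long horizons. For episodic problems, program (1) has one variable per deterministic policy, and we make no claim of computational efficiency there.

## Appendix A. An Illustrative Example

Take arms $0,\dots,d$ with Gaussian rewards of variance $9/2$. Under $\theta^0$, arm $0$ has mean $0$ and arm $a\ge1$ has mean $-2^a$. For $1\le j\le d$, the parameter $\theta^j$ adds $3$ to the mean of arm $j$ and changes nothing else. Such a shift has divergence $1$.

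Only $\theta^1$ changes the best arm, so $B_1=\{\theta^1\}$ for every other parameter. Suppose inductively that $\theta^0$ and all $\theta^j$ with $j>k$ have
$$A_{k-1}=\{0,\dots,k-1\},\qquad S_{k-1}=\{\theta^1,\dots,\theta^{k-1}\},\qquad B_k=\{\theta^k\}.$$
Under $\theta^0$, the solution of (1) is $e_k$, with cost $2^k$.

Under $\theta^j$, the constraints are $x_k+x_j\ge1$ and $x_i+x_j\ge0$ for $1\le i<k$. The only competitor to $e_k$ is $e_j-e_1-\dots-e_{k-1}$, with cost $2^j-2^k-1$. It is strictly cheaper for $j=k+1$ and strictly more expensive for larger $j$.

So $B_{k+1}=\{\theta^{k+1}\}$ for $\theta^0$ and for $\theta^j$ with $j>k+1$. The plan of $\theta^{k+1}$ ends at level $k$, since no other parameter agrees with it on arm $k+1$.

All solutions are unique and all $J_k$ are invertible, so the instance is regular. For every positive prior, the regret of the Bayesian optimal policy under $\theta^0$ is
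$$2\log T+4\log\log T+8\log\log\log T+\dots+2^d\log^{(d)}T+O(1).$$
Arms $2,\dots,d$ are suboptimal under every parameter, so TS never pulls them.

## Appendix B. Proofs for §2

### B.1. Proof of Proposition 1

Outside a null set, all means are distinct and best arms are unique, so the assumptions of §2.1 hold.

Fix $\theta$. Let $\phi_a$ be the vector of visit probabilities of arm $a$, which does not depend on the means. Let $u_\theta=(u_{i\theta_i})_i$, and let $\kappa_{il}$ be the divergence from label $\theta_i$ to label $l$. Then
$$\mu_a(\theta)=\phi_a\cdot u_\theta,\qquad I_{\lambda,a}=\sum_i\phi_{ai}\kappa_{i\lambda_i}.$$
For $l\ne\theta_i$, the derivative $\partial\kappa_{il}/\partial u_{il}$ is $u_{il}-u_{i\theta_i}$ divided by a variance, so it is nonzero. The map $u\mapsto(u_\theta,(\kappa_{il})_{l\ne\theta_i})$ therefore has a nonsingular triangular Jacobian and pulls null sets back to null sets.

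It suffices to prove regularity for almost every $(u_\theta,\kappa)$. There are finitely many possibilities for $a^*$ and the sets $A_j,B_j,S_j$, so we may fix them.

**Condition (R1).** Let $\zeta=\sum_ax_a(\phi_a-\phi_{a^*})$, so that $\Delta\cdot x=-u_\theta\cdot\zeta$. If $\lambda$ agrees with $\theta$ on $A_0$, then $I_\lambda\cdot x=\sum_i\zeta_i\kappa_{i\lambda_i}$.

The feasible vectors $\zeta$ form a polyhedron that depends only on $\kappa$. Almost every linear functional has at most one maximizer on a given polyhedron. The exceptional set of $(u_\theta,\kappa)$ is semialgebraic, and it is null by Fubini's theorem.

**Condition (R2).** Let $E\subseteq\mathbb R^{S_k}$ be spanned by the vectors $(\mathbf 1\{\lambda_i=l\})_{\lambda\in S_k}$, where $l\neq\theta_i$ and $i$ is visited by some arm in $A_k\setminus A_0$. Every log-likelihood ratio vector in (R2) lies in $E$.

For $x$ in the positive orthant, the map $(\kappa,x)\mapsto J_k(\kappa)x$ takes values in $E$, and its derivative in $\kappa$ is onto $E$. The transversality theorem (Guillemin and Pollack, 1974) then says that any given point of $E$ is a regular value of $x\mapsto J_k(\kappa)x$ for almost every $\kappa$. Apply this to the countably many integer points of $E$.

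The vector $\tilde x^k$ is positive, and $J_k\tilde x^k$ is an integer point by (3). The derivative at $\tilde x^k$, which is $J_k$, is therefore onto $E$. ∎

### B.2. Proof of Lemma 1

For $j<k$ we have $\lambda\notin B_{j+1}(\theta)$, since members of that set disagree with $\theta$ on $A_{j+1}$. We show by induction on $j\le k$ that the asserted identities hold at level $j$ whenever $\lambda\notin B_{j+1}(\theta)$.

At level $0$, agreement on $a^*(\theta)$ gives $c_0(\lambda)\le c_0(\theta)$. If $\lambda\notin B_1(\theta)$, equality holds. The best arms then coincide, and so do the sets $B_1$.

Let $j\ge1$. By induction, the two programs (1) coincide on vectors supported where $\theta$ and $\lambda$ agree. Hence $c_j(\lambda)\le c_j(\theta)$. If $\lambda\notin B_{j+1}(\theta)$, equality holds, and every solution for $\theta$ is a solution for $\lambda$.

These solutions carry no information between the two parameters. By (R1) for $\lambda$, neither does any other solution for $\lambda$. The parameters agree on $A_{j-1}$, and solutions are nonnegative elsewhere, so every solution for $\lambda$ is supported where they agree. The solution sets therefore coincide, and so do $A_j$, $S_j$ and $B_{j+1}$. This proves (a) and (b).

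In case (c) with $k=0$, the best arm of $\lambda$ has a mean above all means of $\theta$, so the parameters disagree on it. For $k\ge1$, we have $B_k(\lambda)=B_k(\theta)\ne\emptyset$. If the parameters agreed on $A_k(\lambda)$, then $x^k(\lambda)$ would be feasible for $\theta$ at a cost below $c_k(\theta)$, which is impossible. ∎

## Appendix C. Proofs for §4

We use one standard fact repeatedly.

**(F)** Let an adapted process $U_i$ start at zero. Suppose its increments have conditional mean at least $2c>0$ and uniformly bounded conditional exponential moments of some fixed order. Then $e^{-\alpha(U_i-ci)}$ is a supermartingale for small $\alpha>0$. By the maximal inequality, $U_i\ge ci-D$ for all $i$, where $D\ge0$ has an exponential tail.

Applying (F) from the first visit shows that $U$ visits any unit interval $O(1)$ times in expectation.

### C.1. Proof of Theorem 1

Fix $\theta$ and a large $T$. Write $d=\min\{m,d(\theta)\}$, $S=S_d$, $w=w^d$ and $\rho=\rho^d$. Set $h_k=L_k$ for $k\ge2$. Theorem 1 uses $h_1=L_1$, but for Appendix D we allow any $h_1\in[L_1,2L_1]$.

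Let $n^*=\sum_{k=1}^dh_kx^k$, and put $h_\lambda=h_k$ for $\lambda\in S\cap B_k$. By (2) and (3),
$$I_\lambda\cdot n^*=h_\lambda,\qquad\sum_{\lambda\in S}w_\lambda h_\lambda=\sum_{k=1}^dc_kh_k.$$
Define
$$X(n)=\sum_{\lambda\in S}w_\lambda|\ell_\lambda(n)-h_\lambda|+\rho\cdot n,\qquad Q_j(n)=\sum_{a\notin A_j}n_a.$$

**Lemma 2.** *There is an integrable random variable $D\ge0$, not depending on $T$ or $\varepsilon$, such that almost surely every allocation $n$ of $T$ pulls satisfies:*

*(a) $\ell_\lambda(n)\ge cH_{\theta\lambda}(n)-D$ for all $\lambda$;*

*(b) $Q_j(n)\le C(L_{j+1}+X(n)+D)$ for $0\le j\le d$;*

*(c) $H_{\theta\nu}(n)\ge cL_j-C(X(n)+D)$ whenever $\theta\in B_{j+1}(\nu)$ and $j<m$.*

*Proof.* Part (a) is (F), applied arm by arm. Fix a small $\eta>0$. By (F), we may enlarge $D$ so that two more bounds hold for all $i$:

- the first $i$ log-likelihood ratios of any arm sum to at most $Ci+D$ in absolute value;
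- the first $i$ vectors $\xi$ of an arm $a\in A_d\setminus A_0$ sum to within $\eta i+D$ of $ie_a$.

Let $\hat n$ be the sum of the vectors $\xi$ over the pulls in $n$ of arms in $A_d$. The other arms receive at most $CX$ pulls. So (4) gives
$$|g\cdot(\hat n-n^*)|\le C(X+D)\tag{7}$$
for $g=I_\lambda$ with $\lambda\in S$.

Suppose $x$ is supported on $A_d\setminus A_0$ and $I_\lambda\cdot x=0$ for all $\lambda\in S$. By (2), small perturbations of $x^d$ along $x$ remain optimal. Then (R1) gives $I_\nu\cdot x=0$ for every $\nu$ that agrees with $\theta$ on $A_0$. On $A_d$, each such $I_\nu$ is therefore a linear combination of the $I_\lambda$ with $\lambda\in S$. By (2), so is each $\rho^j$ with $j\le d$. Hence (7) holds for all these vectors.

If such a vector $g$ vanishes on $A_j$, then only arms outside $A_j$ contribute to $g\cdot\hat n$. Thus
$$|g\cdot(n-n^*)|\le C\eta\,Q_j(n)+C(X+D),\tag{8}$$
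with $C$ independent of $\eta$. For $g=\rho^j$ we have $g\cdot n\ge cQ_j$ and $g\cdot n^*\le CL_{j+1}$. This gives (b) when $\eta$ is small.

For (c), Lemma 1 shows that $j\le d$ and that $\theta$ and $\nu$ disagree somewhere on $A_j(\theta)$. If $j=0$, then $H_{\theta\nu}\ge T-Q_0$, and (b) applies.

If $j\ge1$, the two parameters agree on $A_{j-1}(\theta)$, so $I_\nu\cdot n^*\ge cL_j$. Use (8) with $g=I_\nu$ and index $j-1$, and bound $Q_{j-1}$ by (b). For small $\eta$, this gives $I_\nu\cdot n\ge cL_j-C(X+D)$. Finally, $I_\nu\cdot n\le CH_{\theta\nu}$. ∎

By Lemma 2(c), $f_\theta(n)\le(X(n)+D)/2$ when $\varepsilon$ is small. Since $\ell-h=|\ell-h|-2(h-\ell)^+$, we obtain
$$G(n)-\sum_{k=1}^dc_kh_k\ \ge\ \frac{X(n)-D}2+\sum_{\lambda\in S}\Big[y(\lambda\mid n)f_\lambda(n)-2w_\lambda\big(h_\lambda-\ell_\lambda(n)\big)^+\Big].\tag{9}$$

We claim that the bracket is at least $-C(1+D)$ whenever $\lambda\in B_{j+1}$ and $h_\lambda=L_{j+1}$. Put $u=h_\lambda-\ell_\lambda(n)$. We may assume $u>0$. Lemma 2(a) gives
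$$u\le L_{j+1}+D,\qquad H_{\theta\lambda}\le C(L_{j+1}+D).$$

**Case 1: $H_{\theta\lambda}\ge\varepsilon L_j/2$.** For large $T$, this forces $D\ge cL_j$. Hence $u\le CD$.

**Case 2: $H_{\theta\lambda}<\varepsilon L_j/2$.** The term $\nu=\theta$ of the fine gives $f_\lambda\ge\varepsilon^2L_j/2$. All log-likelihood ratios are at least $-D$, so
$$y(\lambda\mid n)\ge y(\lambda)e^{-\ell_\lambda-D}=y(\lambda)e^{u-D}/L_j.$$
The bracket is then at least $ce^{u-D}-2w_\lambda u\ge-C(1+D)$.

This proves the claim. With $h_1=L_1$, inequality (9) gives
$$\min_nG(n)\ge\sum_{k=1}^mc_k(\theta)L_k-C(1+D).$$
Take expectations and use Remark 1. ∎

### C.2. Proof of Theorem 2

**Lemma 3 (Streams stay balanced).** *Run a stream of level $k\ge1$ under a parameter that agrees with its class on $A_k$. Let $p(i)$ be its progress after $i$ pulls. For $s\ge0$, let $\tau=\min\{i:p(i)\ge s\}$. Then, uniformly in $s$:*

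*(a) $p(\tau+i)\ge s+ci-D_s$ for all $i\ge0$, where $D_s\ge0$ and $\mathbb ED_s\le C$;*

*(b) the pull counts satisfy $\mathbb E\,\Delta\cdot N(\tau)\le s\,\Delta\cdot\tilde x^k+C$.*

*Proof.* Let $b=\sum_a\tilde x^k_a$, $v_a=\hat N_a/\tilde x^k_a$ and $\bar v=\sum_a\hat N_a/b$. The quantity $\bar v$ is a weighted average of the $v_a$, and its drift is $2/(3b)$. Each $v_a$ has drift at least $1/(3b)$, with equality unless $a$ is lagging. Fact (F) gives $\mathbb E\tau<\infty$ and (a).

For (b), take a small $\alpha>0$ and set
$$\chi_a=\exp\Big(\alpha\big[(v_a-s)-\tfrac34(\bar v-s)\big]\Big).$$
Initially $\chi_a\le1$. When $a$ is not lagging, the exponent has drift $-\alpha/(6b)$, so $\chi_a$ does not increase in conditional mean.

When $a$ is lagging before time $\tau$, we have $v_a\le\min\{s,\bar v\}$. Then $\chi_a\le e^{-\alpha|\bar v-s|/4}$, and its expected increase is at most $C$ times this quantity. Since $\bar v$ visits each unit interval $O(1)$ times in expectation, these increases have a bounded expected sum. Fatou's lemma gives $\mathbb E\chi_a(\tau)\le C$.

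For the arm with the largest $v_a$, the exponent is at least $\alpha(v_a-s)/4$. Hence $\mathbb E\max_av_a(\tau)\le s+C$. Optional stopping gives $\mathbb E\,\Delta\cdot N(\tau)=\mathbb E\,\Delta\cdot\hat N(\tau)$, and (b) follows. ∎

**Step 1: uniform bounds on the streams.** Fix the true parameter $\theta$ and let $d=d(\theta)$. Take $\delta\le1/(2\Lambda)$, so that $h_k/2\le s_k\le h_k$.

Give every stream its own independent observations and random choices. This does not change the law of the process. Each stream is now a fixed random sequence, and the policy decides only how much of it to use.

Let $\ell^v_\nu(i)$ be the log-likelihood ratio of $\theta$ against $\nu$ from the first $i$ pulls of stream $v$, and let $p^v(i)$ be the progress of that stream. Let $\ell_\nu$ denote the current total over all streams.

A stream pulls each of its arms with probability bounded below. By (F) and Lemma 3(a), there is an integrable $D$, not depending on $T$ or the thresholds, such that the following hold for all $v,\nu,i$:

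1. If $\theta$ and $\nu$ disagree on an arm of $v$, then $\ell^v_\nu(i)\ge ci-D$. Otherwise $\ell^v_\nu(i)=0$.
2. $p^v(i)\le Ci+D$.
3. If $\theta$ agrees with the class of $v$ on all arms of $v$, then $p^v(i)\ge ci-D$.

Call the streams of $[\theta]_0,\dots,[\theta]_d$ *correct*. For $\nu\in B_k$ and $k\le j\le d$, define
$$g_{\nu j}=I_\nu\cdot\tilde x^j-\eta\,\mathbf 1\{\nu\notin S_j\},$$
which is positive for small $\eta>0$. After enlarging $D$, the correct stream $v$ of level $j$ satisfies
$$\ell^v_\nu(i)\ge g_{\nu j}\,p^v(i)-D.\tag{10}$$
To see this, note that $I_\nu\cdot\hat N\ge p^v\,I_\nu\cdot\tilde x^j$. The difference $\ell^v_\nu-I_\nu\cdot\hat N$ vanishes if $\nu\in S_j$, by (4). Otherwise it is a martingale, and (F) with bound 3 makes it at least $-\eta p^v-D$.

For small $\delta$ and $\eta$ we also have
$$\sum_{j=k}^ds_jg_{\nu j}\ge h_k.\tag{11}$$
If $\nu\in S_d$, this is an equality by (3) and (6). Otherwise let $j'\ge k$ be the first level with $\nu\notin S_{j'}$. Its constraint is slack at that level, so $\sum_jh_jI_\nu\cdot x^j\ge h_k+ch_{j'}$ when $\delta$ is small. The terms containing $\eta$ subtract at most $2\eta h_{j'}$.

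**Step 2: incorrect streams.** Let $M$ count the pulls made by incorrect streams up to time $T$. Suppose that at time $t$ the sample is $\lambda$, and the policy calls the incorrect stream of $[\lambda]_k$. Let $i$ be the number of earlier pulls of that stream.

*Case 1: $\theta$ and $\lambda$ disagree on $A_k(\lambda)$.* Since $y_{t-1}(\lambda)\ge1/|\Theta|$, we have $\ell_\lambda\le C$. Bound 1 gives $i\le C(1+D)$.

*Case 2: they agree on $A_k(\lambda)$.* The stream is incorrect, so $\theta\in B_{k+1}(\lambda)$. Level $k+1$ is not open, and therefore
$$h_{k+1}(t)\le U:=\sup_{t'}\log\big(1/y_{t'}(\theta)\big).$$
If $k\ge1$, level $k$ is open. So either the progress is below $h_k(t)$, or $\ell_\nu\le h_k(t)+C$ for some $\nu\in B_k(\lambda)$. Such a $\nu$ disagrees with $\theta$ on $A_k(\lambda)$. Bounds 3 and 1, respectively, give
$$i\le C\big(1+D+h_k(t)\big).$$
This also holds for $k=0$, because $i<t$.

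The thresholds are nondecreasing, so the two cases give
$$M\le C\Big(1+D+\sum_{k=0}^{K-2}\sum_{t=1}^T\big(h_k(t)-h_k(t-1)\big)\mathbf 1\{h_{k+1}(t)\le U\}\Big).$$
Under $\theta$, the process $1/y_t(\theta)$ is a nonnegative martingale. Hence $\mathbb P_\theta(U\ge u)\le e^{-u}/y(\theta)$, and
$$\mathbb E_\theta M\le C\big(1+\mathcal E(T)\big).\tag{12}$$

**Step 3: correct streams.** Suppose that the correct stream of level $k\ge1$ is called at time $t$, with sample $\lambda$. Let $p_k$ be its progress, and let $j\ge k$ be the largest level with $\lambda\in[\theta]_j$. Levels $k+1,\dots,j$ are not open, so their streams are at or above their targets.

If $j<d$, then $\lambda$ also has a level $j+1$, by Lemma 1. That level is not open and its stream is incorrect. Bound 2 then gives $h_{j+1}(t)\le C(M+D)$.

Apply (10) to levels $k,\dots,j$, apply bound 1 to all other streams, and use (11). For every $\nu\in B_k$,
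$$\ell_\nu\ge h_k(t)+g_{\nu k}\big(p_k-s_k(t)\big)-C(M+D).$$
Level $k$ is open, so either $p_k<s_k(t)$, or $\ell_\nu\le h_k(t)+C$ for one such $\nu$. Since $s_k$ is nondecreasing, in both cases
$$p_k\le s_k(T)+C(1+M+D).$$

Now use Lemma 3 with $s=s_k(T)$. By part (a), the stream makes at most $\tau+C(1+M+D+D_s)$ pulls. By part (b), its expected regret is at most $s_k(T)\,\Delta\cdot\tilde x^k+C(1+\mathbb E_\theta M)$.

The correct stream of level $0$ has no regret, and the incorrect streams contribute at most $CM$. Sum over $k$ and use (6) and (12). ∎

## Appendix D. Proof of Theorem 4

**Part (a).** The claim for a larger $r$ implies the claim for a smaller one, so assume $r\ge K$. Take
$$h_k(t)=\sum_{j=k}^{r+1}\log^{(j)}(t+t_0).$$
These thresholds are admissible when $t_0$ is large. For $t\ge2$, each summand of $\mathcal E(T)$ is at most a constant times the derivative of $\log^{(r+1)}$ at $t+t_0$. So $\mathcal E(T)=O(L_{r+1})$, and Theorem 2 gives the claim.

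**Part (b).** Suppose the limit superior is not $+\infty$. Use §C.1 with $m=K-1$ and $h_1=h_1(T)=L_1+\dots+L_r$. By Theorem 3, for all large $T$,
$$\mathrm{BayesRegret}(\pi,T)\le\sum_{k\ge1}\bar c_kh_k+C.\tag{13}$$
Let $\sigma(T)$ be the maximum of $\mathbb E_\theta(h_1-\ell_\lambda(N))^+$ over $\theta$ and $\lambda\in S(\theta)\cap B_1(\theta)$. Such a pair exists, since (2) and (3) give $c_1(\theta)=\sum_{\lambda\in S\cap B_1}w_\lambda$.

The claim after (9) still covers all constraints outside $B_1$. Taking expectations in (9) and using (13) therefore gives
$$\mathbb E_\theta X(N)\le C\big(1+\sigma(T)\big)\qquad\text{for every }\theta.\tag{14}$$

*A shortfall of evidence causes errors.* Let $(\theta,\lambda)$ attain $\sigma=\sigma(T)$. Let $F$ be the event that $a^*(\theta)$ receives at least half of the first $T$ pulls. By (13), $\mathbb P_\theta(F^c)\le CL_1/T$. Using $\ell_\lambda\ge-D$ on $F^c$ and Jensen's inequality on $F$,
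$$\sigma\le C+\mathbb E_\theta\log\big(1+e^{h_1-\ell_\lambda}\mathbf 1_F\big)\le C+\log\big(1+e^{h_1}\mathbb P_\lambda(F)\big).$$
When $\sigma$ exceeds a suitable constant, it follows that
$$\mathbb P_\lambda(F)\ge c\,e^{\sigma-h_1}.\tag{15}$$
When $\sigma$ is below that constant, (14) bounds $\mathbb E_\theta|\ell_\lambda-h_1|$. Then $\mathbb P_\theta(F\cap\{\ell_\lambda\le h_1+C\})\ge1/2$, and a change of measure gives (15) again.

*Errors accumulate across horizons.* Fix a large $T_0$, and let $T_0\le T\le e^{\sqrt{T_0}}$. Under any parameter $\lambda$, count the times $t\in[T_0,T]$ at which at least half of the first $t$ pulls were suboptimal.

This count is at most $2Q_0(N)$, and it is zero unless $Q_0(N)\ge T_0/2$. Since $L_1\le\sqrt{T_0}$, Lemma 2(b) bounds it by $C(X(N)+D)$.

The same policy is used at every horizon. We may therefore sum (15) over horizons and apply (14), which gives
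$$\Gamma(T):=\sum_{t=T_0}^Te^{\sigma(t)-h_1(t)}\le C\big(1+\sigma(T)\big),$$
with $C$ independent of $T_0$. Set $\Gamma(T_0-1)=0$. Rearranging,
$$e^{-1-h_1(T)}\le e^{-\Gamma(T)/C}\big(\Gamma(T)-\Gamma(T-1)\big).$$

Sum over $T_0\le T\le e^{\sqrt{T_0}}$. The right side is at most $\int_0^\infty e^{-u/C}du=C$. On the left, $e^{-h_1(T)}$ is the derivative of $\log^{(r)}T$, so the sum tends to infinity with $T_0$. This contradiction proves (b).

The last statement of the theorem follows from (a), (b) and Theorem 3 with $r=2$. ∎
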